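\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\tlow}{\hat\tau_{\mathrm{low}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A linear law for the number of events in randomized trials with a rare primary endpoint and a measured latent mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of a randomized trial with a rare primary endpoint is set by the number of events it must observe. For a relative risk $\RR$ and $\tau=(\RR-1)/(\RR+1)$, the standard analysis needs about $(z_\alpha+z_\beta)^2/\tau^2$ events. We determine how far secondary endpoints can lower this number in a nonparametric joint model. Treatment acts through a latent variable with bounded second moment, and its effect on the latent distribution is Lipschitz relative to its size. The risk of an event is an arbitrary function of the latent variable, up to a relative error $\delta$ that allows direct effects. Power is evaluated at regular, fully mediated alternatives at which the secondary endpoints identify the latent structure. If $\tau\to0$, the event probability is $o(\tau)$ and $\limsup\delta/\tau<1$, then the smallest number of events that any valid test needs is asymptotic to $\log\{(1-\beta)/\alpha\}/(\tau-\delta)$. With one linear factor, two continuous secondary endpoints with unknown error distributions can attain this bound, and observing the latent variable would not improve it. Type~I error is controlled in finite samples. The quadratic law returns if $\delta\ge\tau$, or if the secondary endpoints are categorical with no vanishing cells. If the secondary endpoints follow a Gaussian factor model, a bounded number of events detects any fixed relative risk above one as the event probability tends to zero, at probit alternatives with a fixed loading.
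\end{abstract}

\section{Introduction}

Randomized controlled trials (RCTs) often cannot afford the endpoint of greatest scientific interest because that endpoint is rare. To detect a relative risk $\RR$ with one-sided level $\alpha$ and power $1-\beta$, a balanced trial needs about $4(z_\alpha+z_\beta)^2/(\log\RR)^2$ events \citep{schoenfeld}. This is about 850 events for $\RR=1.25$, level $0.025$ and 90\% power. Halving the effect quadruples the requirement.

Secondary endpoints are recorded on every participant, whether or not an event occurs. \citet{wolf25} were motivated by abstinence from smoking, an uncommon outcome in trials of very low nicotine content cigarettes. They proposed a structural equation model (SEM) in which treatment moves a latent variable that drives both the primary endpoint and several biomarkers. They showed that, under a Gaussian version of the model, the resulting estimator has asymptotic variance no larger than that of the difference in means. \citet{wolf26} added covariates and other parametric families. In both papers, simulations show that misspecification can reduce coverage, even after model averaging. An investigator is left with two questions. How many events can secondary endpoints save, and how much of the model has to be believed?

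Earlier results suggest that the savings can be large. When an observed mediator carries the whole effect, using it improves on the direct comparison of arms \citep{cox,day,begg,athey,zhou}, and in linear models the improvement can be by an unbounded factor \citep{gupta}. \citet{fu} obtain gains from several linear measurements of a latent outcome. These results compare the variance or power of particular procedures, and they require an observed mediator or a linear model. We know of no result that gives the minimum number of events over all valid tests when the mediator is latent and its link to the primary endpoint is unspecified.

We give such a result. We keep the latent mediator but drop normality and the model for the primary endpoint, and we allow bounded direct effects. We require that the effect on the latent distribution be smooth relative to its size, and that the secondary endpoints identify the latent structure. For small, fully mediated effects and sufficiently rare events, and with no allowance for direct effects, the required number of events changes from
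\[
\frac{4(z_\alpha+z_\beta)^2}{(\log\RR)^2}\qquad\text{to}\qquad\frac{2\log\{(1-\beta)/\alpha\}}{\log\RR}.
\]
The second expression is sharp, including its constant. It does not depend on how noisy the secondary endpoints are. We also find the exact size of direct effect at which the gain is lost.

Section~\ref{sec:methods} introduces the model, a confidence bound and the theorems. Section~\ref{sec:num} evaluates the resulting formulas. Section~\ref{sec:disc} discusses related work and limitations.

\section{Approaches to Testing a Rare Primary Endpoint}\label{sec:methods}

When events are rare, participants without an event are plentiful. We use them to learn how treatment changes the latent state. The few participants with an event then show which latent states lead to events.

\subsection{Notation and Preliminaries}

Participants supply independent and identically distributed copies of $(A,W,Y)$. Here $A$ is a treatment indicator with $\Pr(A=1)=1/2$, $W\in\R^q$ holds the secondary endpoints and $Y\in\{0,1\}$ is the primary endpoint. Write $S=2A-1$ and $p=\Pr(Y=1)\in(0,1)$. The estimand is
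\[
\tau=\E(S\mid Y=1)=\frac{\RR-1}{\RR+1}=\tanh\Big(\tfrac12\log\RR\Big),
\]
which is the average treatment effect divided by $2p$. We test $H_0:\tau\le0$. For an adverse event, exchange the arms.

The trial enrolls until $k$ events have occurred. The number enrolled, $N$, has mean $n=k/p$ and variance at most $k/p^2$. We call participants with $Y=1$ \emph{cases}. Given $N$, the $k$ cases and the $N-k$ noncases are independent random samples from their respective distributions. We fix $0<\alpha<1-\beta<1$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$. The notation $u_j\sim v_j$ means $u_j/v_j\to1$, and $u_j\asymp v_j$ means that the ratio is bounded away from $0$ and $\infty$.

\subsection{Saturated Model}\label{sec:sat}

With no assumptions, the number of treated cases is $\operatorname{Binomial}\{k,(1+\tau)/2\}$. If $\tau\to0$ and $k\tau^2\to c$, the exact binomial test has limiting power $\Phi(\sqrt c-z_\alpha)$. It therefore needs $k\sim(z_\alpha+z_\beta)^2/\tau^2$ events, and a number of participants of order $1/(p\tau^2)$.

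\subsection{Nonparametric Structural Equation Model}

Fix $M\ge1$, $\delta\in[0,1/2]$ and a family $\K$ of Markov kernels from $\R^d$ to $\R^q$. A member $P$ of the model $\M(\delta)$ is a collection $(G,t,K,m,D)$. A latent variable $\eta\in\R^d$ has distribution $G$. Given $\eta$, the variables $S$ and $W$ are independent, and
\begin{equation}\label{eq:model}
\begin{gathered}
\E(S\mid\eta)=t(\eta),\qquad W\mid\eta\sim K(\cdot\mid\eta),\quad K\in\K,\\
\Pr(Y=1\mid\eta,S,W)=m(\eta)\{1+D(\eta,S,W)\},\qquad |D|\le\delta .
\end{gathered}
\end{equation}
The function $t:\R^d\to[-1,1]$ satisfies $\int t\,dG=0$ by randomization. The latent distributions in the two arms are $(1\pm t)G$, and $\varepsilon=\int|t|\,dG$ is the total variation distance between them. We require
\begin{equation}\label{eq:reg}
\int|\eta|^2\,dG\le M,\qquad \Lip(t)\le M\varepsilon ,
\end{equation}
where $\Lip$ denotes the Lipschitz constant. A subscript $P$ marks a quantity that belongs to $P$.

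The risk function $m$ is unrestricted. It need not be smooth or monotone. The term $D$ allows a direct effect of treatment, as well as residual dependence between the primary and secondary endpoints. The second condition in \eqref{eq:reg} says that a weak treatment changes the latent distribution gradually. In the SEM of \citet{wolf25}, $\eta\mid A\sim N(\gamma A,1)$, so that $\Lip(t)=|\gamma|/2$ and $\varepsilon=2\Phi(|\gamma|/2)-1$. The condition thus holds for bounded $\gamma$ and suitable $M$.

We write $Kf(\eta)=\int f(w)K(dw\mid\eta)$ and $\mu K=\int K(\cdot\mid\eta)\,\mu(d\eta)$. The kernel $K$ is \emph{complete} if $\mu K=0$ implies $\mu=0$ for finite signed measures $\mu$. We write $K_j\to K$ if $K_jf\to Kf$ locally uniformly for every bounded continuous $f$.

\subsection{Score Based Confidence Bound}\label{sec:proc}

The binomial test scores each case by its arm, $S=\pm1$. This score has mean $\tau$ and variance close to one. We replace it by a function of the secondary endpoints that has nearly the same mean and much smaller variance. Fix a tuning constant $a\in(0,1/2]$.

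First, we form a confidence set from the noncases. For distributions $Q$ and $Q'$ of $(S,W)$, let
\[
\|Q-Q'\|^2=\sum_{l=0}^1\int\big|\E_Q(S^le^{is^TW})-\E_{Q'}(S^le^{is^TW})\big|^2\phi_q(s)\,ds ,
\]
where $\phi_q$ is the standard Gaussian density on $\R^q$. Let $Q_P$ be the distribution of $(S,W)$ among noncases under $P$. Let $\hat Q$ be the empirical distribution of the noncases, with each coordinate of $W$ rounded to the nearest multiple of $1/(qN)$. Define
\[
\C=\Big\{P\in\M(\delta):\ (N-k)\|Q_P-\hat Q\|^2\le\frac{10}{a\alpha},\quad Np_P\le\frac{2k}{a\alpha}\Big\},
\]
omitting the first condition if $N=k$. Because of the rounding, $\C$ takes countably many values, so the next step raises no question of measurability.

Second, we choose a score. Call a Borel function $x:\R^q\to[-1-a,1]$ \emph{conservative} if $K_Px\le t_P$ everywhere for every $P\in\C$. The constant $-1$ is always conservative. Let
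\[
J_P(x)=\big\{\E_P|t_P(\eta)-K_Px(\eta)|^{3/2}\big\}^{2/3}+\big\{\E_P|x(W)|^3\big\}^{2/3},\qquad J(x)=\sup_{P\in\C}J_P(x),
\]
with $J=0$ if $\C$ is empty. The first term measures bias and the second measures variability. Let $\hat x$ be a conservative score that minimizes $J$ to within $1/N$.

Third, we apply the score to the cases. Put $\delta'=\delta/(1-\delta)$ and $\omega=(1-a)/(1+2\delta')$. For case $i$ let
\[
X_i=\hat x(W_i)-\delta'\{1+|\hat x(W_i)|\},
\]
and note that $\omega X_i\ge-1+a^2$. With $U$ an independent uniform variable on $(0,1)$, define
\begin{equation}\label{eq:bound}
\tlow=\frac1\omega\left[\Big\{\frac{(1-a)\alpha}{U}\prod_{i=1}^k(1+\omega X_i)\Big\}^{1/k}-1\right].
\end{equation}
We reject $H_0$ when $\tlow>0$. The procedure depends only on $\K$, $M$, $\delta$, $\alpha$ and $a$. It does not use the treatment assignments of the cases.

\subsection{Theoretical Results}

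Proofs are given in Appendices~\ref{app:id}--\ref{app:gauss}. The first result needs no identification condition and no asymptotics.

\begin{theorem}[Finite Sample Coverage]\label{th:cov}
For every family $\K$, every $k\ge1$ and every $P\in\M(\delta)$, we have $\Pr_P(\tlow>\tau_P)\le\alpha$. The same holds if $U$ is replaced by $1$.
\end{theorem}

We study power along a sequence of alternatives $P_j$, with $\K$ and $M$ fixed. Let $\Pi_j(k)$ be the supremum of the power at $P_j$ over all tests, possibly randomized, that use a trial with $k$ events and have level $\alpha$ on $\{P\in\M(\delta_j):\tau_P\le0\}$. The \emph{required number of events} is
\[
k_j^*=\min\{k:\Pi_j(k)\ge1-\beta\}.
\]

\begin{assumption}[Measurement]\label{as:meas}
The first $d$ coordinates $W^{(1)}$ of $W$ satisfy $\E(|W^{(1)}-\eta|^2\mid\eta)\le M$ for all $\eta$ and all $K\in\K$. Each $K\in\K$ maps bounded continuous functions to continuous functions. Every sequence in $\K$ has a subsequence that converges in $\K$.
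\end{assumption}

\begin{assumption}[Regular Alternatives]\label{as:alt}
We have $P_j\in\M(0)$, $p_j\to0$, $0<\varepsilon_j\to0$ and $m_j\le1/2$. Further,
\begin{enumerate}
\item[(a)] $\limsup\int|\eta|^2dG_j<M$ and $\limsup\Lip(t_j)/\varepsilon_j<M$;
\item[(b)] $\int|\eta|^4dG_j$ and $\int(m_j/p_j)^3dG_j$ are bounded;
\item[(c)] $\liminf\tau_j/\varepsilon_j>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Identification]\label{as:id}
We have $G_j\to G$ weakly, $K_j\to K\in\K$ and $t_j/\varepsilon_j\to h$ locally uniformly, and $G$ has support $\R^d$. Whenever $\tilde K\in\K$ and a distribution $\tilde G$ with second moment at most $M$ satisfy $\tilde G\tilde K=GK$,
\begin{enumerate}
\item[(a)] $\tilde K$ is complete;
\item[(b)] if also $(\tilde h\tilde G)\tilde K=(hG)K$ for some Lipschitz $\tilde h$, then $(\tilde G,\tilde K)=(G,K)$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:alt}(c) says that treatment moves the latent variable in a direction that matters for risk. Assumptions~\ref{as:alt} and \ref{as:id} are conditions on the alternatives, and they remove no distribution from the null hypothesis. The general theory does not require linear measurements. The main example, however, is the linear factor model with its distributional assumptions removed.

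\begin{proposition}[Linear Factor Models]\label{pr:lin}
Let $\K$ consist of all models with $L$ blocks of $d$ secondary endpoints,
\[
W^{(1)}=\eta+e_1,\qquad W^{(l)}=\nu_l+\Lambda_l\eta+e_l\quad(l=2,\dots,L).
\]
Here $|\nu_l|,\|\Lambda_l\|\le M$. The errors are independent of each other and of $\eta$, with mean zero, $\E|e_l|^2\le M$ and otherwise arbitrary distributions. Then Assumption~\ref{as:meas} holds. Suppose that, at the limit $(G,K,h)$, $G$ has full support, each $\Lambda_l$ is invertible and the characteristic function of $W^{(1)}$ has no zeros. Then parts (a) and (b) of Assumption~\ref{as:id} hold if $L\ge3$, or if $L=2$, $d=1$ and $\int\eta h\,dG\ne0$.
\end{proposition}

For example, take $\eta\mid A\sim N(\gamma_jA,1)$ with $\gamma_j\downarrow0$, two linear secondary endpoints with nonzero loadings and Gaussian or Laplace errors, and $m_j(\eta)=\min(c_je^\eta,1/2)$ with $c_j\downarrow0$. All three assumptions then hold for large $M$.

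Our main result follows. Heuristically, the noncases and a moderate number of cases already reveal the effect among ordinary participants. What remains uncertain is whether a very small group, in an unusual latent state, has enough events to cancel that effect. Such a group would supply a fraction of about $\tau-\delta$ of all cases, and its members would be recognizable from their secondary endpoints. The chance of seeing none of them is about $e^{-k(\tau-\delta)}$.

\begin{theorem}[Linear Law for the Number of Events]\label{th:lin}
Suppose that Assumptions~\ref{as:meas}--\ref{as:id} hold and that $\limsup\delta_j/\tau_j<1$.
\begin{enumerate}
\item[(i)] If $p_j/\tau_j\to0$ and $k_j(\tau_j-\delta_j)\to\kappa\in(0,\infty)$, then $\Pi_j(k_j)\to\min(1,\alpha e^\kappa)$. Consequently, if $p_j/\tau_j\to0$,
\[
k_j^*\sim\frac{\log\{(1-\beta)/\alpha\}}{\tau_j-\delta_j}.
\]
The limiting power is approached by the test $\tlow>0$ as $a\downarrow0$. It cannot be exceeded even if $K_j$ is known and $\eta$ is observed on every participant.
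\item[(ii)] With no condition on $p_j/\tau_j$, the required expected number of participants satisfies
\[
\frac{k_j^*}{p_j}\asymp\frac1{\tau_j^2}+\frac1{p_j\tau_j}.
\]
\end{enumerate}
\end{theorem}

By part (ii), the sample size relative to that of the standard analysis is of order $p+\tau$, which tends to zero. The proof shows that all models compatible with the noncases share the same effect shape $t/\varepsilon$ in the limit. Completeness then yields a conservative score with bias and variance $o(\tau)$ among cases. Only consistent recovery of the shape is needed, so slow deconvolution rates do not affect the limit. For the converse, we construct a null distribution that contains the small group described above. Setting $U=1$ in \eqref{eq:bound} gives a nonrandomized test, for which the same proof gives $\log(1/\alpha)$ in place of $\log\{(1-\beta)/\alpha\}$ as a sufficient numerator.

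The next result shows that the condition on $\delta$ is at the right threshold, and that the type of secondary endpoint matters.

\begin{theorem}[Return of the Quadratic Law]\label{th:quad}
Suppose that Assumption~\ref{as:alt} holds.
\begin{enumerate}
\item[(i)] If $\delta_j\ge\tau_j$, then $k_j^*\sim(z_\alpha+z_\beta)^2/\tau_j^2$ for every $\K$.
\item[(ii)] Let every kernel in $\K$ be supported on one finite set $\mathcal W$. Suppose that $p_j/\tau_j\to0$ and that $\Pr_j(A=0,W=w\mid Y=1)$ is bounded away from zero for each $w\in\mathcal W$. Then $k_j^*\asymp\tau_j^{-2}$, even if $\delta_j=0$.
\end{enumerate}
\end{theorem}

\citet{wolf25} report that continuous secondary endpoints tend to be more informative than binary or ordinal ones. In $\M(\delta)$, Theorems~\ref{th:lin} and \ref{th:quad}(ii) show a difference in order of magnitude.

Finally, we return to Gaussian secondary endpoints. Let $\mathcal G$ be the model
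\[
\eta\mid A\sim N(\gamma A,1),\qquad W\mid\eta,A\sim N\{\nu+\lambda\eta,\operatorname{diag}(\theta_1,\dots,\theta_q)\},\qquad\Pr(Y=1\mid\eta,A,W)=m(\eta).
\]
Here $q\ge2$, all $\theta_l>0$, the parameter $\psi=(\gamma,\nu,\lambda,\theta)$ is unknown, and $m$ is arbitrary. For $\lambda\ne0$ there is an exactly unbiased score in closed form. With $I=\sum_l\lambda_l^2/\theta_l$, let
\begin{equation}\label{eq:score}
T=\sum_{l=1}^q\frac{\lambda_l(W_l-\nu_l)}{\theta_l}+\gamma A,\qquad
x_\psi=\tanh\Big[\frac{\gamma}{2I}\Big\{T-\frac{(1+I)\gamma}2\Big\}\Big].
\end{equation}
Then $\E(x_\psi\mid Y=1)=\tau$ for every $m$ (Appendix~\ref{app:gauss}). The statistic $T$ is the sufficient statistic of \citet{stefanski}, with treatment in the role of the response. We evaluate power at the probit SEM of \citet{wolf25}, now holding the relative risk fixed while events become rare.

\begin{theorem}[Bounded Number of Events in the Gaussian SEM]\label{th:gauss}
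Fix $\nu$, $\theta$ and $\lambda$, with all $\lambda_l\ne0$. Fix $\lambda_0>0$ and $r>0$, and put $\rho=\lambda_0/\sqrt{1+\lambda_0^2}$. Let $P_j\in\mathcal G$ have $m_j(\eta)=\Phi(\nu_{0,j}+\lambda_0\eta)$, with $p_j\to0$ and $\gamma_j\sqrt{2\log(1/p_j)}\to r/\rho$. Then $\RR_j\to e^r$. For each fixed $k$, the supremum of the power over tests of level $\alpha$ on $\{P\in\mathcal G:\tau_P\le0\}$ converges to
\[
\min\{1,\alpha(1+c_r)^k\},\qquad c_r=\frac{\tanh(r/2)}{\tanh\{r/(2\rho)\}}\ge\rho .
\]
In particular, the limit is one for every $r>0$ once $k\ge\log(1/\alpha)/\log(1+\rho)$.
\end{theorem}

The probit form is used only to compute power. The Type~I error guarantee holds for every risk function. The proof exploits the Gaussian tails, which limit how extreme an unseen group of cases can be.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the formulas for $\alpha=0.025$ and 90\% power. The entries are leading asymptotic terms, not simulation results or finite sample guarantees. They describe trials that are limited by events and have enough participants to estimate the effect on the secondary endpoints accurately. When that fails, the term $1/\tau^2$ in Theorem~\ref{th:lin}(ii) takes over.

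\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\toprule
&Saturated model,&\multicolumn{2}{c}{Theorem~\ref{th:lin}}&Theorem~\ref{th:gauss}\\
$\RR$&or $\delta\ge\tau$&$\delta=\tau/2$&$\delta=0$&$\rho=0.6$\\
\midrule
1.10&4634&151&75&8\\
1.25&851&65&32&8\\
1.50&263&36&18&8\\
\bottomrule
\end{tabular}
\caption{Asymptotic approximations to the required number of events.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

Under latent mediation and the stated regularity conditions, secondary endpoints change how the size of a rare-event trial scales with the effect. This does not require Gaussian distributions or a model for the primary endpoint. It also survives direct effects whose bound is a fixed fraction, below one, of the effect to be detected.

When $\delta=0$, model \eqref{eq:model} imposes the criterion of \citet{prentice} on an unobserved variable. The secondary endpoints themselves generally fail that criterion because they contain measurement error. This separates our setting from work on observed surrogates \citep{athey}, including recent work on uncertain surrogacy \citep{liu}. The inequality $Kx\le t$ is a one-sided, approximate form of the bridge equations of proximal inference \citep{miao,hung}. We do not assume that an exact solution exists.

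Several other ingredients are borrowed. Identification from repeated measurements is due to \citet{kotlarski}. Taking the worst case over a confidence set follows \citet{berger}. The product in \eqref{eq:bound} is a standard test statistic for a bounded mean \citep{kaplan,waudby}, and the uniform variable is used as in \citet{ramdas}. The lower bound is a contamination argument in the tradition of \citet{bahadur}, and its form is that of the ``rule of three'' \citep{hanley}.

The results have limitations. The bound $\delta$ must be justified on scientific grounds, since Theorem~\ref{th:quad}(i) shows that no analysis gains asymptotically once $\delta\ge\tau$. The constant in Theorem~\ref{th:lin} belongs to a class that restricts only the second moment of $\eta$, and stronger tail assumptions may lower the requirement. We prove no rate of convergence, and convergence may be slow when the secondary endpoints are noisy. The score in Section~\ref{sec:proc} solves an infinite-dimensional optimization problem, for which we give no efficient algorithm. Only the Gaussian score \eqref{eq:score} is explicit. Lastly, our power guarantees concern effects carried by $\eta$. An investigator who also wants power against direct effects can divide $\alpha$ between the proposed test and the binomial test.

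The results suggest a two-part analysis for trials with rare endpoints. A conclusion that rests on latent mediation can be reached after a number of events of order $1/\tau$. The trial can then continue toward the order $1/\tau^2$ needed for a conclusion that rests on randomization alone.

\appendix
\numberwithin{equation}{section}

\section{Identification in Linear Factor Models}\label{app:id}

We first record two facts used throughout. Since $\int t\,dG=0$, condition \eqref{eq:reg} gives
\begin{equation}\label{eq:growth}
|t(\eta)|\le M\varepsilon(|\eta|+\sqrt M).
\end{equation}
Second, suppose that $G_j\to G$ weakly with bounded second moments, and that continuous $f_j\to f$ locally uniformly with $|f_j(\eta)|\le C(1+|\eta|)$. Then uniform integrability gives
\begin{equation}\label{eq:ui}
\int f_j\,dG_j\to\int f\,dG .
\end{equation}
In particular, the limit in Assumption~\ref{as:id} satisfies $\int h\,dG=0$ and $\int|h|\,dG=1$.

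We now prove Proposition~\ref{pr:lin}. Any sequence in $\K$ has a subsequence along which the intercepts, loadings and error distributions converge. The limiting errors have mean zero and second moment at most $M$. Along this subsequence, $K_jf(\eta_j)\to Kf(\eta)$ whenever $\eta_j\to\eta$ and $f$ is bounded and continuous. This is locally uniform convergence. The other parts of Assumption~\ref{as:meas} are immediate.

Suppose $\tilde G\tilde K=GK$, and write $\varphi$ for characteristic functions. In either model $\varphi_{W^{(1)}}=\varphi_\eta\varphi_{e_1}$, so neither factor has a zero. If $\mu\tilde K=0$, the Fourier transform of $\mu$ multiplied by $\varphi_{\tilde e_1}$ vanishes, so $\mu=0$. This proves (a).

For (b), we first identify the loadings. If $L\ge3$, then for distinct $l,l'\ge2$ both models satisfy
\[
\Cov(W^{(l)},W^{(l')})=\Lambda_l\Cov(W^{(1)},W^{(l')}),
\]
each with its own $\Lambda_l$. The last covariance equals $\Var_G(\eta)\Lambda_{l'}^T$, which is invertible. If $L=2$ and $d=1$, the signed measure $(hG)K$ has total mass zero and first moments $\int\eta h\,dG\ne0$ and $\Lambda_2\int\eta h\,dG$. The same formulas hold for $(\tilde h\tilde G)\tilde K$, whose first moments exist because $\tilde h$ is Lipschitz. In both cases $\tilde\Lambda_l=\Lambda_l$. The means of $W$ then give $\tilde\nu_l=\nu_l$.

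Let $V=\Lambda_2^{-1}(W^{(2)}-\nu_2)$. In both models,
\[
\frac{\E(iVe^{is^TW^{(1)}})}{\E(e^{is^TW^{(1)}})}=\frac{\nabla\varphi_\eta(s)}{\varphi_\eta(s)} .
\]
Together with $\varphi_\eta(0)=1$, this determines $\varphi_\eta$, so $\tilde G=G$. Since $\varphi_\eta$ has no zeros, division determines each $\varphi_{e_l}$. Hence $\tilde K=K$.

\section{Proof of Theorem \ref{th:cov}}

Given $N>k$, the unrounded empirical distribution has mean squared distance at most $2/(N-k)$ from $Q_P$. Rounding moves each point by at most $1/(2N)$, and so moves the distribution by at most $1/(\sqrt2N)$. Thus
\[
\E\{(N-k)\|Q_P-\hat Q\|^2\mid N\}\le(\sqrt2+1/\sqrt2)^2<5 .
\]
Also $\E(Np)=k$. By Markov's inequality, $\Pr(P\notin\C)\le a\alpha$.

Condition on $N$ and the noncases, and suppose $P\in\C$. Then $K\hat x\le t$, so
\begin{align*}
p\,\E(\hat x-S\mid Y=1)&=\E\{(K\hat x-t)m\}+\E\{(\hat x-S)mD\}\\
&\le\delta\E\{(1+|\hat x|)m\}\le\delta'p\,\E(1+|\hat x|\mid Y=1).
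\end{align*}
Hence $\E X_i\le\tau$. The positive variable $Z=\prod_i\{(1+\omega X_i)/(1+\omega\tau)\}$ therefore has conditional mean at most one. The event $\tlow>\tau$ is the event $U<(1-a)\alpha Z$. Its conditional probability is at most $(1-a)\alpha$, whether $U$ is uniform or equal to one. Adding $a\alpha$ completes the proof.

\section{Proof of Theorem \ref{th:lin}}\label{app:lin}

We omit the index $j$ from $p,\tau,\varepsilon,\delta,k$ and $n$. By H\"older's inequality, \eqref{eq:growth} and Assumption~\ref{as:alt}(b), $\tau=\int t_j(m_j/p)\,dG_j=O(\varepsilon)$. Together with Assumption~\ref{as:alt}(c), this gives $\tau\asymp\varepsilon\to0$.

\subsection{Models Compatible With the Noncases}

\begin{lemma}\label{lem:stab}
Let $P_j'\in\M(\delta)$ satisfy $p_j'\to0$ and $\|Q_{P_j'}-Q_{P_j}\|=o(\varepsilon)$. Then $K_j'\to K$, $\varepsilon_j'/\varepsilon\to1$, and $t_j'/\varepsilon\to h$ locally uniformly.
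\end{lemma}

\noindent\emph{Proof.} Take any $P\in\M(\delta)$ with $p_P\le1/2$, and any $f$ with $|f|\le1$. Almost surely $m_P\le2$, and $\E m_P\le2p_P$. By \eqref{eq:growth} and the Cauchy--Schwarz inequality,
\[
|\E_P\{Sf(W)Y\}|\le\int|t_P|m_P\,dG_P+\delta\E m_P\le C\varepsilon_P\sqrt{p_P}+2\delta p_P .
\]
It follows, with constants depending only on $M$, that
\begin{equation}\label{eq:noncase}
\begin{aligned}
\E_P\{f(W)\mid Y=0\}&=\int K_Pf\,dG_P+O(p_P),\\
\E_P\{Sf(W)\mid Y=0\}&=\int t_PK_Pf\,dG_P+O(\varepsilon_P\sqrt{p_P}+\delta p_P).
\end{aligned}
\end{equation}

Let $c_j=\max(\varepsilon,\varepsilon_j')$. By tightness, Assumption~\ref{as:meas} and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which
\[
G_j'\to\tilde G,\quad K_j'\to\tilde K,\quad t_j'/c_j\to\tilde h,\quad\varepsilon/c_j\to u,\quad\varepsilon_j'/c_j\to u'.
\]
Here $\tilde h$ is Lipschitz, $\max(u,u')=1$, and $\int|\tilde h|\,d\tilde G=u'$ by \eqref{eq:ui}.

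Apply \eqref{eq:noncase} to $P_j$ and $P_j'$ with $f(w)=e^{is^Tw}$, dividing the second line by $c_j$. The remainders vanish because $\delta=O(\varepsilon)$. The integrals converge for each $s$ by \eqref{eq:ui}. By Fatou's lemma, the limits for $P_j$ and $P_j'$ agree for almost every $s$, and by continuity they agree for all $s$. Therefore
\[
\tilde G\tilde K=GK,\qquad(\tilde h\tilde G)\tilde K=u\,(hG)K .
\]
If $u=0$, completeness of $\tilde K$ gives $\tilde h\tilde G=0$. Then $u'=0$, which is impossible. So $u>0$, and Assumption~\ref{as:id}(b) applied to $\tilde h/u$ gives $(\tilde G,\tilde K)=(G,K)$. Completeness and full support then give $\tilde h=uh$. Since $\int|h|\,dG=1$, we obtain $u'=u=1$. All subsequential limits thus coincide. \hfill$\square$

\subsection{Construction of a Good Score}

Assume $n\tau^2\to\infty$. For a fixed constant $C_0$, let
\[
\Nb_j=\{P\in\M(\delta):\|Q_P-Q_{P_j}\|\le C_0n^{-1/2},\ p_P\le C_0p\}.
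\]
Lemma~\ref{lem:stab} applies to every selection $P_j'\in\Nb_j$, so its conclusions hold uniformly over $\Nb_j$.

\begin{lemma}\label{lem:score}
For large $j$ there are functions $x_j:\R^q\to[-1-a,1]$ such that $K_Px_j\le t_P$ for all $P\in\Nb_j$ and $\sup_{P\in\Nb_j}J_P(x_j)=o(\varepsilon)$.
\end{lemma}

\noindent\emph{Proof.} Fix $\zeta\in(0,1)$, and fix $R\ge8\sqrt M$ with $(1-16M/R^2)(1+a/2)\ge1$. Let $\chi:\R^d\to[0,1]$ be continuous, equal to one for $|\eta|\le R$ and equal to zero for $|\eta|\ge2R$.

Let $f$ be continuous with compact support. By Assumption~\ref{as:meas} and Chebyshev's inequality, $K'f(\eta)\to0$ as $|\eta|\to\infty$, uniformly in $K'\in\K$. Hence $K_j'\to K$ implies that $K_j'f\to Kf$ uniformly on $\R^d$. A finite signed measure $\mu$ that annihilates every such $Kf$ has $\mu K=0$, and so $\mu=0$. By the Hahn--Banach and Riesz theorems, the functions $Kf$ are uniformly dense in the continuous functions vanishing at infinity. Choose $f$ with $\sup|Kf-h\chi|\le\zeta$.

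Put $B=4M$. By Lemma~\ref{lem:stab} and \eqref{eq:growth}, for large $j$ and all $P\in\Nb_j$,
\begin{gather*}
\sup|K_Pf-h\chi|\le2\zeta,\qquad|t_P/\varepsilon-h|\le\zeta\ \text{ for }|\eta|\le R,\\
\max(|t_P|/\varepsilon,|h|)\le B|\eta|\ \text{ for }|\eta|>R .
\end{gather*}
Define
\[
g(w)=16B(|w^{(1)}|-R/2)_+,\qquad x(w)=\varepsilon\{f(w)-3\zeta\}-\min\{\varepsilon g(w),1+a/2\}.
\]
For large $j$, this function takes values in $[-1-a,1]$.

We first check that $K_Px\le t_P$. If $|\eta|\le R$, then $K_Px\le\varepsilon(h-\zeta)\le t_P$. Now let $|\eta|>R$. The event $|W^{(1)}|\ge3|\eta|/4$ has conditional probability at least $1-16M/R^2\ge3/4$, and on it $g(W)\ge4B|\eta|$. By the choice of $R$,
\[
K_Px(\eta)\le B\varepsilon|\eta|\,1(|\eta|\le2R)-\min(3B\varepsilon|\eta|,1).
\]
Once $6B\varepsilon R\le1$, the right side is at most $-\min(B\varepsilon|\eta|,1)\le t_P(\eta)$.

We next bound $J_P(x)$. The inequality $(y-R/4)_+\le y^2/R$ gives
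\[
K_Pg(\eta)\le16B\{(|\eta|-R/4)_++M/R\}.
\]
Consequently,
\[
0\le t_P-K_Px\le\varepsilon\{6\zeta+16BM/R+18B|\eta|\,1(|\eta|>R/4)\}.
\]
We have $\E_P\{|\eta|^{3/2}1(|\eta|>R/4)\}\le2MR^{-1/2}$. The first term of $J_P(x)$ is therefore at most $C\varepsilon(\zeta+R^{-1/3})$, where $C$ depends only on $M$.

For the second term, $|x(w)|\le\min\{2,C'\varepsilon(1+|w^{(1)}|)\}$ with $C'$ independent of $j$, and $\E_P|W^{(1)}|^2\le4M$. Thus $\E_P|x|^3\le2\E_Px^2=O(\varepsilon^2)$, and the second term is $O(\varepsilon^{4/3})$. Letting $\zeta\to0$ and $R\to\infty$ slowly with $j$ proves the lemma. \hfill$\square$

\subsection{Power of the Proposed Test}

Suppose that $n\tau^2\to\infty$ and $k(\tau-\delta)\to\kappa\in(0,\infty]$. Then $k\to\infty$, so $N/n\to1$ in probability. The event $E_j=\{P_j\in\C,\ N-k\ge n/2\}$ has probability at least $1-a\alpha-o(1)$. On $E_j$, the triangle inequality gives $\C\subset\Nb_j$ for a constant $C_0$ that depends only on $a\alpha$. By Lemma~\ref{lem:score},
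\[
J_{P_j}(\hat x)\le J(\hat x)\le o(\varepsilon)+2/n=o(\tau),
\]
with a deterministic bound on the right.

Condition on $N$ and the noncases, on $E_j$. The distribution of $(\eta,W)$ among cases has density $m_j(\eta)/p$ with respect to its population distribution. H\"older's inequality with exponents $3/2$ and $3$, together with Assumption~\ref{as:alt}(b), gives
\[
\E(\hat x\mid Y=1)=\tau+o(\tau),\qquad\E(\hat x^2\mid Y=1)=o(\tau).
\]
Hence $\E X_i=\tau-\delta+o(\tau)$ and $\E X_i^2=o(\tau)$.

There is a constant $C_a$ such that $\log(1+y)\ge y-C_ay^2$ for all $y\ge-1+a^2$. Since $k\tau$ is bounded away from zero, the Chebyshev and Markov inequalities give
\[
\sum_{i=1}^k\log(1+\omega X_i)\ge\omega\sum_iX_i-C_a\sum_iX_i^2=(1-a)k(\tau-\delta)\{1+o_P(1)\}.
\]
The test rejects when $U<(1-a)\alpha\prod_i(1+\omega X_i)$. Therefore
\begin{equation}\label{eq:power}
\liminf_j\Pr\nolimits_j(\tlow>0)\ge(1-a\alpha)\min\{1,(1-a)\alpha e^{(1-a)\kappa}\}.
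\end{equation}
With $U=1$, the lower limit is at least $1-a\alpha$ whenever $(1-a)\alpha e^{(1-a)\kappa}>1$.

\subsection{A Least Favorable Null Distribution}\label{app:null}

This subsection uses only Assumption~\ref{as:alt}, $p/\tau\to0$ and $\limsup\delta/\tau<1$. Let $R=(p\tau^2)^{-1/3}$ and $\xi=G_j(|\eta|>R)$. Then
\begin{equation}\label{eq:R}
R\tau\to\infty,\qquad p\tau R^2\to0,\qquad\xi=O(R^{-4})=o(p\tau^2).
\end{equation}
Fix $b>0$ and put $\pi=(1+b)p(\tau-\delta)$. We define three distributions of $(\eta,S,W,Y)$.
\begin{itemize}
\item $P^\delta$ is $P_j$ with the event risk changed to $m_j(\eta)(1-\delta S)$. Under it, $\E(SY)=p(\tau-\delta)$.
\item $P^*$ has density proportional to $(1+vS)1(|\eta|\le R)$ with respect to $P^\delta$. We choose $v$ so that $\E^*S=y$, where $y=\pi/(1-\pi)$. Explicitly, $v=(y-y_0)/(1-yy_0)$ with $y_0=\E_j(S\mid|\eta|\le R)=O(\xi)$. Thus $v=O(p\tau)$.
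\item $P^\dagger$ places $\eta$ at a point $\eta^\dagger$ of norm $2R$. It has $S=-1$, $Y=1$ and $W\sim K_j(\cdot\mid\eta^\dagger)$.
\end{itemize}
Let $P'=(1-\pi)P^*+\pi P^\dagger$. We claim that, for large $j$, $P'$ belongs to $\M(\delta)$ and satisfies $H_0$.

By construction $\E'S=0$, and \eqref{eq:model} holds with kernel $K_j$. We have $t'=(t_j+v)/(1+vt_j)$ on the ball $|\eta|\le R$, and $t'(\eta^\dagger)=-1$. On the union of these two sets, the Lipschitz constant of $t'$ is at most
\[
\max\Big\{\frac{1+|v|}{1-|v|}\Lip(t_j),\ \frac2R\Big\}.
\]
McShane's extension, truncated to $[-1,1]$, extends $t'$ to $\R^d$ without increasing this constant. Also $\varepsilon'=\varepsilon+O(|v|+\xi+\pi)\sim\varepsilon$, and the second moment of $\eta$ is at most $\{1+o(1)\}\int|\eta|^2dG_j+4\pi R^2$. By \eqref{eq:R} and Assumption~\ref{as:alt}(a), condition \eqref{eq:reg} holds. Finally,
\[
\E^*(SY)=\{1+o(1)\}\{p(\tau-\delta)+O(\xi+|v|p)\}\sim p(\tau-\delta),
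\]
so $\E'(SY)=(1-\pi)\E^*(SY)-\pi<0$. This proves the claim.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is bounded by the $\chi^2$ divergence, and the total variation distance between $n'$-fold products is at most $\sqrt{n'}H$. Since $m_j\le1/2$, we have $H^2(P_j,P^\delta)\le2\delta^2p$. Also $H^2(P^\delta,P^*)=O(\xi+v^2)$. Therefore
\begin{equation}\label{eq:hell}
H^2(P_j,P^*)=O(p\tau^2).
\end{equation}

\subsection{Completion of the Proof}

For (i), note that $n\tau^2=(k\tau)(\tau/p)\to\infty$. Theorem~\ref{th:cov} and \eqref{eq:power}, with $a\downarrow0$, give $\liminf\Pi_j(k)\ge\min(1,\alpha e^\kappa)$.

Conversely, take any level $\alpha$ test, which may use $\eta$ and $K_j$. Let $n'=\lceil(1+b)n\rceil$, and let $F$ be the event that $N\le n'$ and the test rejects. This event depends only on the first $n'$ participants and any auxiliary randomization. Since $\Pr_j(N>n')\to0$, the power is $\Pr_j(F)+o(1)$. Since $n'p\tau^2=O(k\tau^2)\to0$, \eqref{eq:hell} gives $\Pr^*(F)=\Pr_j(F)+o(1)$. Because $P'\ge(1-\pi)P^*$ as measures,
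\[
\alpha\ge\Pr{}'(F)\ge(1-\pi)^{n'}\Pr{}^*(F),\qquad(1-\pi)^{n'}\to e^{-(1+b)^2\kappa}.
\]
The error terms do not depend on the test. Letting $b\downarrow0$ gives $\limsup\Pi_j(k)\le\alpha e^\kappa$. The formula for $k_j^*$ follows because $\Pi_j(k)$ is nondecreasing in $k$.

For (ii), put $\ell_j=p/\tau^2+1/\tau$. We must show that $k_j^*\asymp\ell_j$. Suppose first that $k_j^*/\ell_j\to\infty$ along a subsequence. Then $k=k_j^*-1$ satisfies the conditions for \eqref{eq:power} with $\kappa=\infty$. For $a<\beta$, the power eventually exceeds $1-\beta$, which contradicts the minimality of $k_j^*$.

Suppose instead that $k_j^*/\ell_j\to0$ along a subsequence. Along a further subsequence, either $p/\tau\to0$ or $p/\tau$ is bounded away from zero. The first case contradicts (i). In the second, $n\tau^2\to0$ for $n=k_j^*/p$. Let $P^0$ be $P_j$ with $t_j$ replaced by zero. This is a null member of $\M(0)$, and $dP_j/dP^0=1+St_j(\eta)$. By Wald's identity, the Kullback--Leibler divergence between the two distributions of the trial data is at most
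\[
n\E_j\log\{1+St_j(\eta)\}\le n\int t_j^2\,dG_j=O(n\tau^2)\to0 .
\]
By Pinsker's inequality, $\Pi_j(k_j^*)\le\alpha+o(1)$. This is again a contradiction.

\section{Proof of Theorem \ref{th:quad}}

The binomial test of Section~\ref{sec:sat} gives both upper bounds on $k_j^*$.

For (i), let $P^\tau$ be $P_j$ with the event risk changed to $m_j(1-\tau S)$. It lies in $\M(\delta)$ and has no treatment effect on $Y$. Its density with respect to $P_j$ is $1+\Delta$, where
\[
\Delta=-\tau S\,\frac{Y-m_j}{1-m_j},\qquad|\Delta|\le\tau,\qquad\E_j\Delta^2=\tau^2\E_j\frac{m_j}{1-m_j}\sim p\tau^2 .
\]
The last step uses $\E_jm_j^2=O(p^2)$, which follows from Assumption~\ref{as:alt}(b).

Let $k\tau^2\to c\in(0,\infty)$, fix $b>0$, and put $n'=\lceil(1+b)k/p\rceil$ and $\sigma^2=(1+b)c$. By a Taylor expansion and the central limit theorem, the log likelihood ratio for $n'$ participants converges to $N(-\sigma^2/2,\sigma^2)$ under $P_j$. By Le Cam's third lemma, it converges to $N(\sigma^2/2,\sigma^2)$ under $P^\tau$. The Neyman--Pearson lemma bounds the limiting probability under $P_j$ of rejecting with $N\le n'$ by $\Phi(\sigma-z_\alpha)$. Since $\Pr_j(N>n')\to0$ and $b$ is arbitrary, $\limsup\Pi_j(k)\le\Phi(\sqrt c-z_\alpha)$. This proves (i).

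For (ii), use the construction of Appendix~\ref{app:null} with $\delta=0$ and $b=1$. By hypothesis and \eqref{eq:R}, each cell $(A,W,Y)=(0,w,1)$ has probability at least $c_0p$ under $P^*$, for some $c_0>0$. The distribution $P^\dagger$ is concentrated on these cells. For the distributions of the observed variables, it follows that
\[
\chi^2(P',P^*)\le\frac{\pi^2}{c_0p}=O(p\tau^2).
\]
Together with \eqref{eq:hell}, this gives $H^2(P_j,P')=O(p\tau^2)$ for the observed variables. Take $k=\lfloor c/\tau^2\rfloor$ and $n'=\lceil2k/p\rceil$. Then $\Pi_j(k)\le\alpha+C\sqrt c+o(1)$, with $C$ independent of $c$. This is less than $1-\beta$ for small $c$.

\section{Proof of Theorem \ref{th:gauss}}\label{app:gauss}

Replacing $\eta$ by $-\eta$ if necessary, we take $\gamma\ge0$ throughout $\mathcal G$. Write $z(p)=\sqrt{2\log(1/p)}$, $z=z(p_j)$ and $B_0=\tanh\{r/(2\rho)\}$.

\subsection{The Score and the Distribution of Cases}

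The log odds of $A=1$ given $\eta$ are $\gamma\eta-\gamma^2/2$, so $t(\eta)=\tanh\{\gamma(\eta-\gamma/2)/2\}$. Also $T\mid\eta,A\sim N(I\eta+\gamma A,I)$. The log odds of $A=1$ given $(\eta,T)$ are therefore
\[
\gamma\eta-\frac{\gamma^2}2+\frac{\gamma(T-I\eta)}I-\frac{\gamma^2}{2I}=\frac\gamma I\Big\{T-\frac{(1+I)\gamma}2\Big\},
\]
which do not involve $\eta$. Hence $x_\psi=\E(S\mid\eta,T)$ and $\E(x_\psi\mid\eta)=t(\eta)$. The event risk depends only on $\eta$, so $\E(x_\psi\mid Y=1)=\tau$.

Under $P_j$, write $Y=1(Y^*>u_j)$. Within each arm, $(\eta,Y^*)$ is bivariate normal with unit variances, correlation $\rho$ and means $O(\gamma_j)$. Gaussian tail bounds give $u_j/z\to1$, and they give $Y^*-u_j=o_P(1)$ among cases. The regression residual of $\eta$ on $Y^*$ is independent of $Y^*$. Thus, among cases, $\eta/z\to\rho$ in probability. It follows that
\begin{equation}\label{eq:probit}
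\tau_j\to\tanh(r/2),\qquad\frac{\E m_j^2}{p_j}=\E\Big\{\Phi\Big(\frac{\rho\eta-u_j}{\sqrt{1-\rho^2}}\Big)\,\Big|\,Y=1\Big\}\to0 .
\end{equation}
In particular, $\RR_j\to e^r$. Concavity of $\tanh$ on $[0,\infty)$ gives $c_r\ge\rho$.

\subsection{Upper Bound on Power}

Fix $c>c_r$. Keep $\psi_j$, and replace $m_j$ by
\[
m'(\eta)=\frac{m_j(\eta)}{1+c}+\frac1z1(\eta<-v_j),\qquad\text{where}\quad G_j(\eta<-v_j)=\frac{c\,zp_j}{1+c}.
\]
The event probability is unchanged, $v_j/z\to1$, and $m'$ is eventually bounded away from one. The new effect satisfies $\limsup\tau'\le\{\tanh(r/2)-cB_0\}/(1+c)<0$, so this is a null distribution.

By \eqref{eq:probit}, the squared Hellinger distance between the two noncase distributions is at most
\[
C\E(m_j-m')^2=O(\E m_j^2+p_j/z)=o(p_j).
\]
The sequence of event indicators has the same distribution under both models, and $N=O_P(1/p_j)$. The joint distributions of the indicators and the noncase data therefore differ by $o(1)$ in total variation. The case data are independent of these. The distribution of one case under $m'$ is at least $(1+c)^{-1}$ times its distribution under $m_j$. Hence every level $\alpha$ test has power at most $\alpha(1+c)^k+o(1)$. Now let $c\downarrow c_r$.

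\subsection{A Test Attaining the Bound}

Fix $a\in(0,1/2]$ and let $\alpha_0=a\alpha/3$. Under $\psi$, the arm means of $W$ are $\mu_0=\nu$ and $\mu_1=\nu+\gamma\lambda$, and the within-arm covariance is $\Sigma=\operatorname{diag}(\theta)+\lambda\lambda^T$. Let $\hat\mu_0$, $\hat\mu_1$ and $\hat\Sigma$ be the arm means and pooled covariance of the first $i$ participants. Let $\mathcal R_i$ be the set of $\psi$ for which these statistics exist and
\[
\max\big\{|\Sigma^{-1/2}(\hat\mu_0-\mu_0)|,\ |\Sigma^{-1/2}(\hat\mu_1-\mu_1)|,\ \|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|\big\}\le i^{-1/3}.
\]
At the true $\psi$, the left side is a process in $i$ whose distribution does not depend on $\psi$. By the law of the iterated logarithm, it is almost surely $o(i^{-1/3})$. So there is an $i_0$ such that, with probability at least $1-\alpha_0$, the true $\psi$ lies in $\mathcal R_i$ for all $i\ge i_0$. For $i<i_0$, redefine $\mathcal R_i$ to be the whole parameter space. Set
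\[
\mathcal D=\{(\psi,p):\psi\in\mathcal R_N,\ \alpha_0\le Np\le k/\alpha_0\}.
\]
A union bound gives $\Pr(Np<\alpha_0)\le\alpha_0$, and Markov's inequality gives $\Pr(Np>k/\alpha_0)\le\alpha_0$. Thus $\mathcal D$ contains the true value with probability at least $1-a\alpha$.

For a candidate $(\psi,p)$ with $\gamma\lambda\ne0$, define
\[
B=\tanh\{\gamma z(p)/2\},\qquad b=\sup_m\E_{\psi,m}\{(-1-x_\psi/B)_+\mid Y=1\},\qquad F_{\psi,p}=\frac{(1+x_\psi/B)_+}{1+b}.
\]
The supremum is over risk functions with event probability $p$. If $\gamma\lambda=0$, put $F_{\psi,p}=1$. Since $(1+y)_+=1+y+(-1-y)_+$, every null distribution with parameters $(\psi,p)$ has $\E(F_{\psi,p}\mid Y=1)\le1$. We reject $H_0$ when
\[
U\le(1-a)\alpha\inf_{(\psi,p)\in\mathcal D}\ \prod_{\text{cases }i}F_{\psi,p}(A_i,W_i).
\]
The level is at most $a\alpha+(1-a)\alpha=\alpha$.

Now suppose that $P_j$ is true and $(\psi_j,p_j)\in\mathcal D$. The following statements hold uniformly over $(\psi',p')\in\mathcal D$. We have $N\asymp1/p_j$ and $p'\asymp p_j$. The arm means and covariance under $\psi'$ differ from the true ones by $O(p_j^{1/3})=o(\gamma_j)$. Hence $\gamma'\lambda'/\gamma_j\to\lambda$ and $\lambda_1'\lambda_2'\to\lambda_1\lambda_2\ne0$. It follows that $\gamma'/\gamma_j\to1$ and $(\nu',\lambda',\theta')\to(\nu,\lambda,\theta)$. Consequently $B'\to B_0$. Since $\eta/z\to\rho$ among cases, $x_{\psi'}\to\tanh(r/2)$ in probability at each case.

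It remains to show that $b'\to0$. Fix $\zeta>0$. Under $\psi'$ and any risk function with event probability $p'$,
\[
\Pr\{\eta<-(1+\zeta)z(p')\mid Y=1\}\le\frac{\Phi\{-(1+\zeta)z(p')\}}{p'}\to0 .
\]
Among cases, $T/I'-\eta$ is the sum of $\gamma'A/I'$ and an $N(0,1/I')$ variable. Therefore, with probability tending to one uniformly in the risk function, a case has $x_{\psi'}\ge-\tanh\{(1+2\zeta)r/(2\rho)\}$. The score is bounded and $\zeta$ is arbitrary, so $b'\to0$.

On the event $(\psi_j,p_j)\in\mathcal D$, the infimum in the rejection rule thus converges in probability to $(1+c_r)^k$. The lower limit of the power is at least $\min\{1,(1-a)\alpha(1+c_r)^k\}-a\alpha$. Letting $a\downarrow0$ completes the proof.

\end{document}
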